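\documentclass[11pt,a4paper]{article}

\usepackage[margin=30truemm]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb}
\usepackage[section]{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\maximize}{maximize}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\bp}{\boldsymbol{\pi}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\Fl}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MO}{\mathrm{MO}}
\newcommand{\EO}{\mathrm{EO}}
\newcommand{\avg}[1]{\bigl\langle #1\bigr\rangle}

\begin{document}

\title{An asymptotically tight approximation for monotone\\ $k$-submodular maximization with two matroid constraints}
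\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A $k$-submodular function assigns a value to each way of selecting some elements of a ground set and giving every selected element one of $k$ labels. For nonnegative monotone functions, Sakaue proved that the greedy algorithm has ratio $1/2$ when the selected set must be independent in a matroid. For two matroids the same argument gives only $1/3$.

We show that the second matroid causes essentially no loss. For every fixed $\eps>0$, we give a randomized $(1/2-\eps)$-approximation algorithm for two arbitrary matroids whose running time, in the oracle model, is polynomial in $k$ and in the size of the ground set. By a known lower bound, this ratio is asymptotically tight as $k\to\infty$. The same ratio holds for $b$-matchings in general graphs. For any fixed number $p\ge2$ of matroids we obtain $1/p-\eps$, and we obtain $1/(p+1)-\eps$ for nonnegative non-monotone functions with $k\ge2$. All these ratios remain valid if a fixed number of knapsack constraints is added. Throughout, the constraints depend on the selected set and not on its labels.
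\end{abstract}

\section{Introduction}
Let $E$ be a set of $n$ elements, and let $(k+1)^E$ denote the family of $k$-tuples $\bx=(X_1,\dots,X_k)$ of pairwise disjoint subsets of $E$. We think of the elements of $X_i$ as selected with \emph{label} $i$, and we call $\supp(\bx):=X_1\cup\dots\cup X_k$ the \emph{support} of $\bx$. Following Huber and Kolmogorov~\cite{HK}, we call $f:(k+1)^E\to\R$ \emph{$k$-submodular} if
\[
f(\bx)+f(\by)\ge f(\bx\sqcup\by)+f(\bx\sqcap\by)
\]
for all $\bx,\by$, where the $i$-th set of $\bx\sqcap\by$ is $X_i\cap Y_i$ and that of $\bx\sqcup\by$ is $(X_i\cup Y_i)\setminus\bigcup_{j\ne i}(X_j\cup Y_j)$. The function is \emph{monotone} if selecting an additional element, with any label, never lowers its value. The case $k=1$ is ordinary submodularity. Larger $k$ models, for example, placing sensors of several kinds or seeding several topics in a network~\cite{OY}.

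The approximation of $k$-submodular maximization for general $k$ began with Ward and \v{Z}ivn\'y~\cite{WZ}. For monotone functions without constraints, Iwata, Tanigawa and Yoshida~\cite{ITY} achieved the ratio $k/(2k-1)$ and showed that $(k+1)/(2k)+\eps$ needs exponentially many queries. Chen~\cite{Chen} recently lowered the latter bound to $k/(2k-1)+\eps$. Hence no constant above $1/2$ can be guaranteed for all $k$, and a central question has been which constraints still allow $1/2$. The answer is positive for a total size constraint (Ohsaka and Yoshida~\cite{OY}), for one matroid (Sakaue~\cite{Sakaue}), and, up to $\eps$, for a fixed number of knapsacks (Zhou, Huang and Wang~\cite{ZHW}). Non-monotone functions under these constraints are treated in~\cite{Aggarwal,CCG,CGJY,WWY}.

Much less is known for several matroids. If we remove one element per matroid in each step of Sakaue's argument, we get the ratio $1/(p+1)$ for $p$ matroids, which is the classical greedy ratio for $k=1$~\cite{FNW}. We know of no better ratio for general $k$, for any $p\ge2$. With one additional knapsack, Yu {\it et al.}~\cite{YLZL} obtained $(1-e^{-(p+2)})/(p+2)$ for monotone functions and $(1-e^{-(p+3)})/(p+3)$ for non-monotone ones. For $p$-systems with $d$ knapsacks, the respective ratios $(1-\eps)/(p+2+7d/4)$ and $(1-\eps)/(p+3+7d/4)$ are known; see the account in~\cite[Section~1.2]{CCG}. For monotone functions with $k=1$, in contrast, Lee, Sviridenko and Vondr\'ak~\cite{LSV} showed in 2010 that local search achieves $1/p-\eps$ for $p\ge2$ matroids. This was recently improved for large $p$~\cite{FW,ST}.

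In this paper, we show that the ratio $1/2-\eps$ is achievable under two matroids for every $k$. Recall that $(E,\Fl)$ is an \emph{independence system} if $\Fl\subseteq2^E$ is nonempty and closed under taking subsets. It is a \emph{matroid} if, moreover, the smaller of two members of different sizes can always be extended within $\Fl$ by an element of the larger. We study the problem
\begin{equation}\label{problem}
\maximize_{\bx\in(k+1)^E}\ f(\bx)\qquad\text{subject to}\quad\supp(\bx)\in\Fl,
\end{equation}
where $f$ is nonnegative and $k$-submodular, and $(E,\Fl)$ is an independence system. We have an evaluation oracle for $f$ on all of $(k+1)^E$ and a membership oracle for $\Fl$. Our main examples are the following.
\begin{description}
\item[(a)] $\Fl$ consists of the common independent sets of $p\ge2$ matroids. For $p=2$ this includes bipartite matchings, branchings, and forests with quotas on edge colors.
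\item[(b)] $E$ is the edge set of a loopless graph, and $\Fl$ consists of its $b$-matchings, that is, the edge sets with at most $b(v)$ edges at each vertex $v$.
\end{description}
For fixed $p$ and $\eps$, we obtain the following ratios in randomized time polynomial in $n$ and $k$, with or without a fixed number of knapsack constraints on the support.
\begin{center}
\begin{tabular}{lcc}
\hline
Constraint & Monotone & Non-monotone, $k\ge2$\\
\hline
Two matroids, or $b$-matchings & $1/2-\eps$ & $1/3-\eps$\\
$p\ge2$ matroids & $1/p-\eps$ & $1/(p+1)-\eps$\\
\hline
\end{tabular}
\end{center}
The entry $1/2-\eps$ is asymptotically tight in $k$, since the unconstrained problem is a special case. We make no tightness claim for the other entries. All of them come from one statement: if local search with bounded exchanges has gap $\rho\ge1$ for \emph{linear} objectives, in the sense of Section~\ref{sec:pre}, then monotone $k$-submodular maximization admits the ratio $1/(\rho+1)-\eps$.

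The difficulty is that the two relevant methods interfere with each other. The analysis of local search evaluates the function at the union of the current and the optimal solution, and this union does not exist when they give different labels to the same element. The greedy analysis pays for such conflicts by using the fact that every label is best with respect to the elements selected before it. But local search removes elements, after which the remaining labels need not be best, and correcting one of them can destroy the value of later elements.

We never correct a label. Instead we learn, over many runs of a local search, how to choose labels that will be good after the removals. Each step inserts a small block of elements. A tentative labeling of the block fixes a \emph{credit} for each of its elements, and the search maximizes total credit. The actual labels are drawn from a learned distribution and may be quite different. The key fact (Lemma~\ref{lem:local}) is that, in hindsight, every block has one labeling whose value covers, for every possible optimum at once, both the credits of the elements outside the optimum and the conflicts on the elements inside it.

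Several ingredients are borrowed. The sequence of vectors leading from an optimum to the output comes from~\cite{ITY,OY,Sakaue,WZ}, and the matroid exchange property from~\cite{LSV}. Marginal gains serve as linear weights in Ward's local search~\cite{Ward} and in the streaming algorithm of Chakrabarti and Kale~\cite{CK}. The learning rule is Blackwell's~\cite{Blackwell}. Soma~\cite{Soma} applied Blackwell's theory to the choice of single labels in online unconstrained $k$-submodular maximization, and Aggarwal~\cite{Aggarwal} uses online learning on a continuous relaxation.

Section~\ref{sec:pre} collects the facts we need about $k$-submodular functions and matroids. Section~\ref{sec:main} gives the algorithm and proves the main theorem. Section~\ref{sec:ext} treats non-monotone functions and knapsack constraints, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:pre}
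Put $[k]:=\{1,\dots,k\}$. We regard $\bx\in(k+1)^E$ as the vector in $\{0,1,\dots,k\}^E$ whose entry $\bx(e)$ is the label of $e$, or $0$ if $e$ is not selected. For $C\subseteq E$, the vector $\bx_C$ agrees with $\bx$ on $C$ and is zero elsewhere. We write $\bx\preceq\bx'$ if $\bx=\bx'_C$ for some $C$. Vectors indexed by a subset of $E$ are extended by zeros. For real weights $w$, we write $w(C):=\sum_{e\in C}w(e)$.

If $\bx$ and $\by$ have disjoint supports, let $f(\by\mid\bx):=f(\bx+\by)-f(\bx)$. When $\by$ selects only $e$, with label $i$, this is the \emph{marginal gain} $\Delta_{e,i}f(\bx)$. We call $f$ \emph{orthant submodular} if
\begin{equation}\label{orthant}
f(\by\mid\bx)\ge f(\by\mid\bx')\qquad\text{whenever }\bx\preceq\bx'\text{ and }\supp(\by)\cap\supp(\bx')=\emptyset,
\end{equation}
and \emph{pairwise monotone} if $\Delta_{e,i}f(\bx)+\Delta_{e,j}f(\bx)\ge0$ for all $\bx$, $e\notin\supp(\bx)$ and $i\ne j$.

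\begin{thm}[Ward and \v{Z}ivn\'y~\cite{WZ}]
The $k$-submodular functions are exactly the functions that are both orthant submodular and pairwise monotone.
\end{thm}

Let $\OPT$ be the optimal value. We subtract $f(\zeros)\ge0$ from $f$; a ratio proved for the new function also holds for the old one, and nonnegativity will not be used again. We delete every element that is infeasible on its own. If now $\max_{e,i}\Delta_{e,i}f(\zeros)\le0$, then $\zeros$ is optimal. Otherwise we scale this maximum to $1$. We may therefore assume
\begin{equation}\label{normal}
f(\zeros)=0,\qquad \OPT\ge1,\qquad |\Delta_{e,i}f(\bx)|\le1 .
\end{equation}
The lower bound on marginal gains follows from monotonicity or, if $k\ge2$, from pairwise monotonicity.

We next describe what we need from the constraint. Fix a positive integer $q$. An \emph{exchange} for $S\in\Fl$ is a pair $(A,B)$ with $A\subseteq E\setminus S$, $B\subseteq S$, $|A|\le q$, $|B|\le q$ and $(S\setminus B)\cup A\in\Fl$. For $\rho\ge1$, we call $(E,\Fl)$ \emph{$(q,\rho)$-local} if the following holds.
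\begin{description}
\item[(L)] If $S,O\in\Fl$ and nonnegative weights $w$ satisfy $w(O\setminus S)>\rho\,w(S\setminus O)$, then $S$ has an exchange $(A,B)$ with $A\subseteq O\setminus S$, $B\subseteq S\setminus O$ and $w(A)>w(B)$.
\end{description}
We may use (L) with negative weights on $O\setminus S$ as well. Indeed, we first discard those elements from $O$, and the resulting $A$ contains none of them. Property (L) is inherited when we delete elements, and when we contract a set $G\in\Fl$, that is, pass to $\{T\subseteq E\setminus G\mid T\cup G\in\Fl\}$.

For matroids, the next lemma is a dual form of the exchange properties of Lee, Sviridenko and Vondr\'ak~\cite{LSV}. We include a proof from two standard facts~\cite[Corollary~39.12a and Theorem~39.13]{Schrijver}. For an independent set $S$ of a matroid, join $s\in S$ to $o\notin S$ if $(S\setminus\{s\})\cup\{o\}$ is independent.
\begin{description}
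\item[(E1)] If $O$ is independent and $|O|=|S|$, there is a perfect matching between $S\setminus O$ and $O\setminus S$.
\item[(E2)] If there is exactly one perfect matching between $B\subseteq S$ and $A\subseteq E\setminus S$, then $(S\setminus B)\cup A$ is independent.
\end{description}

\begin{lem}\label{lem:exchange}
Let $h\ge1$ be an integer. The intersection of $p\ge2$ matroids is $(ph,\,p-1+1/h)$-local. The $b$-matchings of a graph form a $(2h,\,1+1/h)$-local system.
\end{lem}

\begin{proof}
Let $S,O,w$ be as in (L). By contracting $S\cap O$ and deleting the elements outside $S\cup O$, we may assume that $S$ and $O$ partition $E$.

\emph{Two matroids.} We make $|S|=|O|$ by adding to the smaller set dummy elements of weight zero that are coloops in both matroids. They can be dropped from the exchange at the end. For $s\in S$ and $o\in O$, draw an arc $(s,o)$ if $(S\setminus\{s\})\cup\{o\}$ is independent in the first matroid, and an arc $(o,s)$ if it is independent in the second. Give $s$ the length $(1+1/h)w(s)$ and $o$ the length $-w(o)$. By (E1), the vertices can be partitioned into directed cycles. The total length is negative, so there is a cycle of negative length. Let $Z$ be one with the fewest vertices, let $l<0$ be its length, and let $N_1,N_2$ be its arcs of the first and second kind.

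We claim that $N_1$ is the only perfect matching of the first kind on the vertices of $Z$. Suppose $N_1'$ is another. In the multigraph $N_1+N_1'+2N_2$, all in-degrees and out-degrees equal two. An arc of $N_1'\setminus N_1$ and a path of $Z$ form a cycle that misses some vertex of $Z$. Take this cycle and decompose the remaining arcs into cycles. The lengths of all these cycles sum to $2l$, and at most one of them visits every vertex of $Z$. The others have total length $l$ or $2l$, so one of them contradicts the choice of $Z$. The same argument applies to $N_2$. It follows that every subset of $N_i$ is also the only perfect matching of its kind on its own vertices.

Write $Z=(s_1,o_1,\dots,s_m,o_m)$. If $m\le h$, then by (E2) the pair $(\{o_1,\dots,o_m\},\{s_1,\dots,s_m\})$ is the required exchange. Otherwise put $A_i:=\{o_i,\dots,o_{i+h-1}\}$ and $B_i:=\{s_i,\dots,s_{i+h}\}$, with indices modulo $m$. Apply (E2) to $B_i\setminus\{s_{i+h}\}$ in the first matroid and to $B_i\setminus\{s_i\}$ in the second. This shows that each $(A_i,B_i)$ is an exchange. Since $\sum_i(w(A_i)-w(B_i))=-hl>0$, one of them is as required.

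\emph{More matroids.} For $i\ge3$ and $A\subseteq O$, let $\gamma_i(A)$ be the least weight of a set $B\subseteq S$ such that $(S\setminus B)\cup A$ is independent in the $i$-th matroid, whose rank function we denote by $r_i$. The greedy algorithm in the contraction by $A$ shows that some minimizer has $|B|\le|A|$, and that
\[
\gamma_i(A)=\int_0^\infty\bigl(|S_\theta|+|A|-r_i(S_\theta\cup A)\bigr)\,d\theta,\qquad S_\theta:=\{s\in S\mid w(s)>\theta\}.
\]
Thus $\gamma_i$ is supermodular and $\gamma_i(\emptyset)=0$. Insert the elements of $O$ in a fixed order, and let $w_i(o)$ be the increase of $\gamma_i$ caused by $o$. Then $\gamma_i(A)\le w_i(A)$ for all $A$, and $w_i(O)=\gamma_i(O)\le w(S)$. Apply the two-matroid case with the weights $w-\sum_{i\ge3}w_i$ on $O$ and $w$ on $S$. We obtain $|A|\le h$ and $|B|\le h+1$ with $w(A)>w(B)+\sum_{i\ge3}\gamma_i(A)$. Adding the minimizers for $i=3,\dots,p$ to $B$ gives the required exchange.

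\emph{$b$-matchings.} At each vertex, form as many disjoint pairs as possible of an incident edge of $S$ and an incident edge of $O$. A subset of $E$ that contains no pair has, at each vertex, degree at most the larger of the degrees of $S$ and $O$, so it is a $b$-matching. The pairs form a bipartite multigraph on $E$ of maximum degree at most two, which splits into two matchings. Hence the sets containing no pair, among them $S$ and $O$, are the common independent sets of two partition matroids, and the first case applies.
\end{proof}

\section{Maximizing a monotone $k$-submodular function with several matroid constraints}\label{sec:main}
Let $\MO$ and $\EO$ denote the time taken by the membership oracle and the evaluation oracle. The goal of this section is the following theorem.

\begin{thm}\label{thm:main}
Let $(E,\Fl)$ be $(q,\rho)$-local, let $f$ be nonnegative, monotone and $k$-submodular, and let $0<\eps<1$. In $(nk+1)^{O(q)}\eps^{-O(1)}(\MO+\EO)$ time, one can find a feasible solution of problem~\eqref{problem} that is $\bigl(1/(\rho+1)-\eps\bigr)$-approximate with probability at least $1-2^{-n}$.
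\end{thm}

We apply it with accuracy $\eps/2$ and take $h=\lceil1/\eps\rceil$ in Lemma~\ref{lem:exchange}.

\begin{cor}\label{cor:main}
For nonnegative monotone $k$-submodular functions and $p\ge2$ matroids, problem~\eqref{problem} has a randomized $(1/p-\eps)$-approximation algorithm running in $(nk+1)^{O(p/\eps)}(\MO+\EO)$ time. The bounds for $p=2$ also hold for $b$-matchings.
\end{cor}

\subsection{Choosing the labels of one block}\label{sec:block}
Fix a set $A$ with $|A|\le q$. In this subsection, $\bx\in[k]^A$ labels all of $A$, while $\by\in\{0,\dots,k\}^A$ is arbitrary and $Y:=\supp(\by)$. Later, $\bx$ will be the choice of the algorithm and $\by$ will be the restriction of an optimal solution to $A$. Let $\bx\triangleleft\by:=\bx_{A\setminus Y}+\by$ be the result of overwriting $\bx$ with $\by$.

For a function $u$ on $\{0,\dots,k\}^A$, define the \emph{conflict cost} by $\kappa_u(\bx,\zeros):=0$ and, for $\by\ne\zeros$,
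\begin{equation}\label{kappa}
\kappa_u(\bx,\by):=\min_{\emptyset\ne C\subseteq Y}\bigl\{u(\by_C\mid\bx_{A\setminus Y})+\kappa_u(\bx,\by_{Y\setminus C})\bigr\}.
\end{equation}
If the marginal gains of $u$ lie in $[-1,1]$, then $|\kappa_u(\bx,\by)|\le|Y|$. We say that $u$ \emph{dominates} $v$ if $v(\bb'\mid\bb)\le u(\bb'\mid\bb)$ for all $\bb,\bb'$ with disjoint supports.

\begin{lem}\label{lem:conflict}
If $v$ is monotone and $k$-submodular and $u$ dominates $v$, then $v(\by)-v(\bx)\le\kappa_u(\bx,\by)$.
\end{lem}

\begin{proof}
Since $v(\by)\le v(\bx\triangleleft\by)$, it suffices to prove $v(\bx\triangleleft\by)-v(\bx)\le\kappa_u(\bx,\by)$. We use induction on $|Y|$, the case $Y=\emptyset$ being trivial. Let $C$ attain the minimum in~\eqref{kappa}, and put $\bb:=\bx_{A\setminus Y}+\by_{Y\setminus C}$. Then
\begin{equation}\label{step}
\bb+\by_C=\bx\triangleleft\by,\qquad\bb+\bx_C=\bx\triangleleft\by_{Y\setminus C},\qquad v(\by_C\mid\bb)\le u(\by_C\mid\bx_{A\setminus Y}),
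\end{equation}
where the inequality uses~\eqref{orthant} for $v$ and domination. As $v(\bb)\le v(\bb+\bx_C)$, we get $v(\bx\triangleleft\by)\le u(\by_C\mid\bx_{A\setminus Y})+v(\bx\triangleleft\by_{Y\setminus C})$, and the induction hypothesis applies.
\end{proof}

Now fix a tentative labeling $\bp\in[k]^A$, which we call a \emph{plan}. A \emph{scenario} for $\bp$ is a triple $\sigma=(u,c,\kappa)$ with the following properties.
\begin{description}
\item[(S1)] $u:\{0,\dots,k\}^A\to[-q,q]$ is orthant submodular and $u(\zeros)=0$.
\item[(S2)] $c\in[0,1]^A$, and $c(C)\le u(\bp_C)$ for all $C\subseteq A$.
\item[(S3)] $\kappa:[k]^A\times\{0,\dots,k\}^A\to[-q,q]$ satisfies $\kappa(\bx,\zeros)=0$ and
\[
\kappa(\bx,\by)\le u(\by_C\mid\bx_{A\setminus Y})+\kappa(\bx,\by_{Y\setminus C})\qquad(\emptyset\ne C\subseteq Y).
\]
\end{description}
These conditions are linear, so the scenarios form a nonempty polytope with $(k+1)^{O(q)}$ variables and constraints. For any triple $\sigma=(u,c,\kappa)$, define the \emph{loss}
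\[
\ell_{\by}(\bx,\sigma):=\kappa(\bx,\by)+c(A\setminus Y)-u(\bx).
\]
It is linear in $\sigma$. The next lemma is the core of the proof.

\begin{lem}\label{lem:local}
For every scenario $\sigma$ there is an $\bx\in[k]^A$ such that $\ell_{\by}(\bx,\sigma)\le0$ for all $\by$.
\end{lem}

\begin{proof}
Call $\bx\in[k]^A$ \emph{admissible} if $u(\bx_D)\ge c(D)$ for all $D\subseteq A$. The plan is admissible by (S2). Let $\bx$ maximize $u$ among the admissible vectors.

Suppose $\ell_{\by}(\bx,\sigma)>0$ for some $\by$, and choose such a $\by$ with $|Y|$ smallest. We have $Y\ne\emptyset$ because $u(\bx)\ge c(A)$. For nonempty $C\subseteq Y$, minimality and (S3) give
\[
0<\ell_{\by}(\bx,\sigma)-\ell_{\by_{Y\setminus C}}(\bx,\sigma)=\kappa(\bx,\by)-\kappa(\bx,\by_{Y\setminus C})-c(C)\le u(\by_C\mid\bx_{A\setminus Y})-c(C).
\]
Hence $u(\by_C\mid\bx_{A\setminus Y})\ge c(C)$ for every $C\subseteq Y$. Put $\bx':=\bx\triangleleft\by$. For $D\subseteq A$, orthant submodularity yields
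\[
u(\bx'_D)=u(\bx_{D\setminus Y})+u(\by_{D\cap Y}\mid\bx_{D\setminus Y})\ge c(D\setminus Y)+u(\by_{D\cap Y}\mid\bx_{A\setminus Y})\ge c(D),
\]
so $\bx'$ is admissible. On the other hand, (S3) with $C=Y$ gives
\[
u(\bx')=u(\bx_{A\setminus Y})+u(\by\mid\bx_{A\setminus Y})\ge c(A\setminus Y)+\kappa(\bx,\by)>u(\bx),
\]
which contradicts the choice of $\bx$.
\end{proof}

The algorithm must choose labels before it knows the scenario. It can still control any one nonnegative combination of the losses.

\begin{lem}\label{lem:minimax}
For any rational weights $z(\by)\ge0$, there is a distribution $\mu$ on $[k]^A$ such that
\[
\sum_{\by}z(\by)\,\Ex_{\bx\sim\mu}\bigl[\ell_{\by}(\bx,\sigma)\bigr]\le0\qquad\text{for every scenario $\sigma$ for $\bp$}.
\]
It can be computed in time polynomial in $(k+1)^q$ and the encoding length of $z$.
\end{lem}

\begin{proof}
The left-hand side is a bilinear function $\sigma^{\top}D\mu$. By Lemma~\ref{lem:local}, $\max_\sigma\min_\mu\sigma^\top D\mu\le0$, so the minimax theorem provides $\mu$. Write the polytope of scenarios as $\{\sigma\mid M\sigma\le m\}$. By linear programming duality, $\mu$ has the required property if and only if some $\zeta\ge0$ satisfies $M^\top\zeta=D\mu$ and $m^\top\zeta\le0$. This is a system of linear inequalities in $(\mu,\zeta)$.
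\end{proof}

\subsection{The algorithm and its complexity analysis}
We use the parameters
\begin{gather*}
\tau:=\eps/n,\qquad L:=\lceil n/\tau\rceil,\qquad\eta:=\eps/(4L),\qquad Q:=2(k+1)^q,\qquad\Lambda:=L(nk+1)^q,\\
R:=\lceil144q^2Q\Lambda^2/\eps^2\rceil,\qquad N:=\lceil50q^2\eta^{-2}\ln(4^nQRL)\rceil.
\end{gather*}
The constants leave some room for Section~\ref{sec:ext}. Algorithm~\ref{alg} performs $R$ runs of a local search. During a run it keeps a set $S\in\Fl$, a credit $c(e)\in[0,1]$ for each $e\in S$, and $N$ vectors $\bs^1,\dots,\bs^N$, all with support $S$.

\paragraph{Credits.}
For $\by$ with support outside $S$, let
\[
\bar f(\by):=\frac1N\sum_{\nu=1}^Nf(\by\mid\bs^\nu).
\]
Fix a linear order on $E$. Given $\bp$ with support $A\subseteq E\setminus S$, of any size, insert its elements in this order, and let $c_{\bp}(e)$ be the increase of $\bar f$ caused by $e$, rounded down to a multiple of $\tau$. Since $\bar f$ is orthant submodular and $\bar f(\zeros)=0$, for all $C\subseteq A$ and $e\in C$ we have
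\begin{equation}\label{credit}
c_{\bp_C}(e)\ge c_{\bp}(e),\qquad c_{\bp}(C)\le\bar f(\bp_C),\qquad c_{\bp}(A)\ge\bar f(\bp)-\eps.
\end{equation}
Also $c_{\bp}(e)\le1$. The requirement $c_{\bp}\ge0$ in the algorithm is automatic for monotone $f$.

\paragraph{Observed losses.}
Consider step $t$ of a run. It inserts a block $A_t$ with plan $\bp_t$ and credits $c_t$, and it gives this block the labels $\bx_t^\nu$ in the $\nu$-th vector. In the following definition, $S$, $\bs^\nu$ and $\bar f$ refer to the state just before the step. For $P\subseteq S$ and $K\subseteq A_t$, let $\sigma^\nu_{t,P,K}$ be the triple $(u,c',\kappa_u)$, where
\[
u(\by):=f(\by_K\mid\bs^\nu_P)\qquad(\by\in\{0,\dots,k\}^{A_t})
\]
and $c'$ agrees with $c_t$ on $K$ and is zero on $A_t\setminus K$. Let $\bar\sigma_{t,P,K}$ be the average of these $N$ triples.

This average is a scenario for $\bp_t$. Indeed, (S1) and (S3) hold for each triple and are preserved by averaging. For (S2), we get from~\eqref{credit} and~\eqref{orthant} that
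\[
c_t(C\cap K)\le\bar f\bigl((\bp_t)_{C\cap K}\bigr)\le\frac1N\sum_\nu f\bigl((\bp_t)_{C\cap K}\mid\bs^\nu_P\bigr).
\]

When the run has ended, let $K_t$ be the set of elements of $A_t$ that were not removed at any later step, and put $P_t:=K_1\cup\dots\cup K_{t-1}$. The sets $K_t$ partition the final set $S$. The elements of $P_t$ were present, with their final labels, before step $t$. The \emph{observed loss} of step $t$ is
\[
\lambda_t(\by):=\frac1N\sum_{\nu=1}^N\ell_{\by}\bigl(\bx_t^\nu,\sigma^\nu_{t,P_t,K_t}\bigr).
\]

\paragraph{Tables.}
For each $t\in[L]$ and each $\bp$ with $|\supp(\bp)|\le q$, the algorithm keeps a table $z_{t,\bp}$ with one entry for each $\by\in\{0,\dots,k\}^{\supp(\bp)}$. There are at most $\Lambda$ tables, each with at most $Q$ entries. They accumulate the observed losses, and they are the only way in which one run influences the next. We write $z^+$ for the entrywise positive part of $z$.

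\begin{algorithm}[ht]
\caption{Repeated local search with learned labels}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a function $f$ normalized as in~\eqref{normal}, a system $(E,\Fl)$, and $q,\eps$.
\ENSURE a vector whose support lies in $\Fl$.
\STATE Set all tables to zero.
\FOR{$r=1$ to $R$}
\STATE $S\gets\emptyset$, $t\gets0$, and $\bs^\nu\gets\zeros$ for all $\nu\in[N]$.
\WHILE{some exchange $(A,B)$ for $S$ and $\bp\in[k]^A$ satisfy $c_{\bp}\ge0$ and $c_{\bp}(A)>c(B)$}
\STATE $t\gets t+1$ and $(A_t,\bp_t,c_t)\gets(A,\bp,c_{\bp})$.
\STATE Let $\mu_t$ be the distribution of Lemma~\ref{lem:minimax} for the plan $\bp$ and the weights $z_{t,\bp}^+$.
\STATE Draw $\bx_t^1,\dots,\bx_t^N$ independently from $\mu_t$.
\STATE $\bs^\nu\gets\bs^\nu_{S\setminus B}+\bx_t^\nu$ for all $\nu\in[N]$.
\STATE $S\gets(S\setminus B)\cup A$, and $c(e)\gets c_t(e)$ for $e\in A$.
\ENDWHILE
\STATE Record $\bs^1,\dots,\bs^N$.
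\STATE For each step $t$ of this run and each $\by$, add $\eta\lfloor\lambda_t(\by)/\eta\rfloor-\eta$ to $z_{t,\bp_t}(\by)$.
\ENDFOR
\RETURN a recorded vector of largest value.
\end{algorithmic}
\end{algorithm}

We now bound the running time. The total credit $c(S)$ is a multiple of $\tau$, increases at every step, and is at most $n$. Hence a run has at most $L$ steps. A step examines $(nk+1)^{O(q)}$ exchanges and plans, each with one membership query and $O(qN)$ evaluations. Its observed losses are computed from~\eqref{kappa} with $N(k+1)^{O(q)}$ operations and evaluations. The table entries are integer multiples of $\eta$ of absolute value $O(qR)$, so the linear programs have small encoding length. Since $L$, $R$ and $N$ are at most $(nk+1)^{O(q)}\eps^{-O(1)}$, the time bound of Theorem~\ref{thm:main} follows.

\subsection{Proof for the approximation ratio}
The next two lemmas do not depend on how the exchanges are selected in Line~4. They hold for any rule that, using only the history so far, picks an exchange and a plan with $c_{\bp}\ge0$, and that ends every run within $L$ steps. Of the normalization~\eqref{normal}, they use only $f(\zeros)=0$ and the bound on marginal gains.

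\begin{lem}\label{lem:regret}
With probability at least $1-2^{-n}$, every $\bo\in\{0,\dots,k\}^E$ satisfies
\[
\frac1R\sum_{\mathrm{runs}}\ \sum_t\lambda_t(\bo_{A_t})\le\eps.
\]
\end{lem}

\begin{proof}
Condition on the history just before the labels are drawn in step $t$ of some run, and fix $P$, $K$ and $\by$. The $N$ random variables $\ell_{\by}(\bx_t^\nu,\sigma^\nu_{t,P,K})$ are independent and lie in $[-5q,5q]$. Since the loss is linear in the triple, their average has expectation $\Ex_{\bx\sim\mu_t}[\ell_{\by}(\bx,\bar\sigma_{t,P,K})]$. By Hoeffding's inequality, the average exceeds its expectation by more than $\eta$ with probability at most
\[
\exp\bigl(-N\eta^2/(50q^2)\bigr)\le(4^nQRL)^{-1}.
\]
There are at most $2^n$ pairs $(P,K)$, at most $Q$ choices of $\by$, and at most $RL$ steps. So with probability at least $1-2^{-n}$, no such deviation occurs. We assume this from now on. The bound covers all pairs $(P,K)$, so it covers $(P_t,K_t)$, although that pair depends on the labels drawn. Thus every step satisfies
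\begin{equation}\label{concentration}
\lambda_t(\by)-\eta\le\Ex_{\bx\sim\mu_t}\bigl[\ell_{\by}(\bx,\bar\sigma_{t,P_t,K_t})\bigr]\qquad\text{for all }\by.
\end{equation}

Consider an update of a table $z$ by an increment $g$ in Line~12. We have
\[
\lambda_t(\by)-2\eta\le g(\by)\le\lambda_t(\by)-\eta\qquad\text{and}\qquad|g(\by)|\le6q.
\]
A table is used at most once per run, so $\mu_t$ was computed from the current $z^+$. By~\eqref{concentration} and Lemma~\ref{lem:minimax}, the inner product of $z^+$ and $g$ is nonpositive. Therefore, in the Euclidean norm,
\[
\|(z+g)^+\|^2\le\|z^++g\|^2\le\|z^+\|^2+36q^2Q.
\]
After all runs, every table entry is consequently at most $6q\sqrt{QR}$. Summing the entries $z_{t,\bp}(\bo_{\supp(\bp)})$ over all tables gives
\[
\sum_{\mathrm{runs}}\sum_t\lambda_t(\bo_{A_t})\le2\eta LR+6q\Lambda\sqrt{QR}\le\eps R.\qedhere
\]
\end{proof}

From here on, $S$, $c$, $\bar f$ and $\bs=\bs^\nu$ refer to the end of a run. We write $\avg{\,\cdot\,}$ for the average over all $R$ runs and all $\nu\in[N]$. The output has value at least $\avg{f(\bs)}$.

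\begin{lem}\label{lem:global}
In the event of Lemma~\ref{lem:regret}, every $\bo$, with support $O$, satisfies
\begin{equation}\label{global1}
f(\bo)\le\avg{2f(\bs)+\bar f(\bo_{O\setminus S})-c(S\setminus O)}+\eps.
\end{equation}
Moreover,
\begin{equation}\label{global2}
\avg{c(S)}\le\avg{f(\bs)}+\eps.
\end{equation}
\end{lem}

\begin{proof}
Fix a run with $T$ steps and an index $\nu$. Write $\bx_t:=\bx^\nu_t$ and $\sigma_t:=\sigma^\nu_{t,P_t,K_t}$, and let $u_t$ be the first component of $\sigma_t$. The vector $\bs$ agrees with $\bx_t$ on $K_t$, so $\sum_tu_t(\bx_t)=\sum_tf(\bs_{K_t}\mid\bs_{P_t})=f(\bs)$. Likewise, $\sum_tc_t(K_t\setminus O)=c(S\setminus O)$. Hence
\begin{equation}\label{sumloss}
\sum_t\ell_{\bo_{A_t}}(\bx_t,\sigma_t)=\sum_t\kappa_{u_t}(\bx_t,\bo_{A_t})+c(S\setminus O)-f(\bs).
\end{equation}
By Lemma~\ref{lem:regret}, the average of the left-hand side is at most $\eps$. Taking $\bo=\zeros$ gives~\eqref{global2}.

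For general $\bo$, put $P_{T+1}:=S$ and define
\[
\bo^{(t)}:=\bs_{P_{t+1}}+\bo_{E\setminus P_{t+1}}\qquad(t=0,1,\dots,T).
\]
Then $\bo^{(0)}=\bo$ and $\bo^{(T)}=\bs+\bo_{O\setminus S}$. On $\{0,\dots,k\}^{A_t}$, consider the function
\[
v_t(\by):=f\bigl(\by_{K_t}+\bs_{P_t}+\bo_{E\setminus P_{t+1}}\bigr).
\]
It is monotone and $k$-submodular, and $u_t$ dominates it by~\eqref{orthant}. Also $v_t(\bo_{A_t})=f(\bo^{(t-1)})$ and $v_t(\bx_t)=f(\bo^{(t)})$. Applying Lemma~\ref{lem:conflict} and summing over $t$, we obtain
\[
f(\bo)-f(\bs)-f(\bo_{O\setminus S}\mid\bs)\le\sum_t\kappa_{u_t}(\bx_t,\bo_{A_t}).
\]
We substitute~\eqref{sumloss} and take averages to get~\eqref{global1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bo$ be an optimal solution with support $O$. Consider the end of any run, and put $\bo':=\bo_{O\setminus S}$. Define $w:=c_{\bo'}$ on $O\setminus S$ and $w:=c$ on $S\setminus O$.

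Suppose $w(O\setminus S)>\rho\,w(S\setminus O)$. Then (L) gives an exchange $(A,B)$ with $w\ge0$ on $A$ and $w(A)>w(B)$. By~\eqref{credit}, the plan $\bo_A$ has credits at least $w$ on $A$, so the run would not have ended. Hence $w(O\setminus S)\le\rho\,w(S\setminus O)$, and~\eqref{credit} gives
\begin{equation}\label{localopt}
\bar f(\bo_{O\setminus S})\le\rho\,c(S\setminus O)+\eps.
\end{equation}
Since $\rho\ge1$ and $c\ge0$, inequalities~\eqref{global1}, \eqref{localopt} and~\eqref{global2} imply
\[
\OPT\le2\avg{f(\bs)}+(\rho-1)\avg{c(S)}+2\eps\le(\rho+1)\Bigl(\avg{f(\bs)}+\eps\Bigr).
\]
As $\OPT\ge1$, the output has value at least $(1/(\rho+1)-\eps)\OPT$.
\end{proof}

\section{Non-monotone functions and knapsack constraints}\label{sec:ext}
We now add to problem~\eqref{problem} the constraints $a_j(\supp(\bx))\le1$ for $j\in[d]$, where the costs $a_j(e)$ are nonnegative. We also allow $f$ to be non-monotone when $k\ge2$. Put $\beta:=1$ in the monotone case and $\beta:=2$ otherwise.

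\begin{thm}\label{thm:ext}
Fix $q$, $\rho\ge1$, $d\ge0$ and $\eps>0$. Let $(E,\Fl)$ be $(q,\rho)$-local, and let $f$ be nonnegative and $k$-submodular, with $f$ monotone or $k\ge2$. For problem~\eqref{problem} with $d$ additional knapsack constraints, one can find, in time polynomial in $n$, $k$, $\MO$ and $\EO$, a feasible solution that is $\bigl(1/(\rho+\beta)-\eps\bigr)$-approximate with probability at least $1-2^{-n}$.
\end{thm}

Together with Lemma~\ref{lem:exchange}, this gives all the ratios listed in the introduction.

\subsection{Proof for non-monotone functions}\label{sec:nonmono}
Let $d=0$ and $k\ge2$. In Section~\ref{sec:main}, monotonicity was needed only for Lemma~\ref{lem:conflict}, which we now replace. We use the notation of Section~\ref{sec:block}. Let $\hat\bx$ be obtained from $\bx$ by shifting every label cyclically, so that $\hat\bx(e)\ne\bx(e)$ for all $e\in A$. Let $\by'$ be obtained from $\by$ by setting to zero the entries on which it agrees with $\bx$, and put $\by'':=\by'+\hat\bx_{A\setminus Y}$.

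\begin{lem}\label{lem:nonmono}
If $v$ is $k$-submodular and $u$ dominates $v$, then $v(\by)-v(\bx)\le\kappa_u(\bx,\by')+\kappa_u(\bx,\by'')$.
\end{lem}

\begin{proof}
First suppose that $\by$ differs from $\bx$ at every element of $Y$. We show by induction on $|Y|$ that
\begin{equation}\label{double}
v(\bx\triangleleft\by)-v(\bx)\le2\kappa_u(\bx,\by).
\end{equation}
For $Y\neq\emptyset$, take $C$ and $\bb$ as in~\eqref{step}. Applying $\sqcap$ or $\sqcup$ to $\bb+\bx_C$ and $\bb+\by_C$ gives $\bb$, so $v(\bb+\bx_C)+v(\bb+\by_C)\ge2v(\bb)$. Therefore
\[
v(\bb+\by_C)-v(\bb+\bx_C)\le2v(\by_C\mid\bb)\le2u(\by_C\mid\bx_{A\setminus Y}),
\]
and~\eqref{double} follows from the induction hypothesis.

For general $\by$, we have $\bx\triangleleft\by'=\by+\bx_{A\setminus Y}$ and $\bx\triangleleft\by''=\by+\hat\bx_{A\setminus Y}$. Applying $\sqcap$ or $\sqcup$ to these vectors gives $\by$, so $2v(\by)\le v(\bx\triangleleft\by')+v(\bx\triangleleft\by'')$. It remains to apply~\eqref{double} to $\by'$ and to $\by''$.
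\end{proof}

Introduce a second family of losses,
\[
\ell^*_{\by}(\bx,\sigma):=\kappa(\bx,\by')+\kappa(\bx,\by'')+c(A\setminus Y)-2u(\bx).
\]
They are linear in $\sigma$ and lie in $[-5q,5q]$. Since $c\ge0$, we have $\ell^*_{\by}(\bx,\sigma)\le\ell_{\by'}(\bx,\sigma)+\ell_{\by''}(\bx,\sigma)$. So the vector $\bx$ of Lemma~\ref{lem:local} makes the losses of both families nonpositive, and Lemma~\ref{lem:minimax} holds for weights on both families together.

We let each table keep one entry for every loss of either family, which makes at most $Q$ entries. The proof of Lemma~\ref{lem:regret} then gives its conclusion for both families simultaneously. Inequality~\eqref{global2} follows from the first family as before. Using the second family and Lemma~\ref{lem:nonmono} in the proof of Lemma~\ref{lem:global} replaces $f(\bs)$ by $2f(\bs)$ in~\eqref{sumloss}. Thus, for both values of $\beta$,
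\begin{equation}\label{global3}
f(\bo)\le\avg{(1+\beta)f(\bs)+\bar f(\bo_{O\setminus S})-c(S\setminus O)}+\eps.
\end{equation}
The proof of~\eqref{localopt} allowed negative weights on $O\setminus S$, so it remains valid. We conclude that $\OPT\le(\rho+\beta)(\avg{f(\bs)}+\eps)$, which proves Theorem~\ref{thm:ext} for $d=0$.

\subsection{Proof for knapsack constraints}
Let $d\ge1$ and $\eps\le1/10$. We prove the ratio $1/(\rho+\beta)-O(\eps)$, where the hidden constants depend only on $d$ and $\rho$. Rescaling $\eps$ then gives the theorem. Put $\delta:=\eps^4/(4q)$ and $H:=\lceil d/(\delta\eps)\rceil$.

\paragraph{Reduction to small costs.}
This is a standard enumeration; see Kulik, Shachnai and Tamir~\cite{KST}. Take an optimal solution of minimal support, and order its labeled elements greedily by marginal gain. The gains are positive and nonincreasing. Let $\bg$ consist of the first $H$ elements, or of all of them if there are fewer, and put $G:=\supp(\bg)$. Then $f(\bg)\ge0$, and every other element of the optimum has marginal gain at most $\OPT/H$ at $\bg$. Let $\Gamma$ be the power of two with $\OPT\le\Gamma<2\,\OPT$. Since $1\le\OPT\le n$, there are polynomially many candidates for the pair $(\bg,\Gamma)$ with $\bg$ feasible. We try all of them, return the best result, and analyze the correct pair.

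Replace $f$ by $f':=f(\,\cdot\mid\bg)$ and contract $G$. Delete every element with $a_j(e)>\delta(1-a_j(G))$ for some $j$. Then divide $a_j$ by $1-a_j(G)$; if this number is zero, the remaining costs $a_j(e)$ are zero and we leave them unchanged. The new system is $(q,\rho)$-local, all budgets are $1$, and all costs are at most $\delta$. The marginal gains of $f'$ lie in $[-1,1]$, and $f'\le\OPT\le\Gamma$ on feasible vectors. We keep the original $n$ in all parameters. At most $d/\delta$ elements of the optimum were deleted, which loses at most $\eps\,\OPT$.

Let $\bo$ be what remains of the optimum. For each $j$ in turn, if $a_j(\supp(\bo))>1-2\eps$, we can find $\lfloor(1-2\eps)/(3\eps)\rfloor\ge1/(6\eps)$ disjoint subsets of $\supp(\bo)$, each with $a_j$-cost in $[2\eps,3\eps]$. By~\eqref{orthant}, the losses caused by removing these subsets individually sum to at most the value of $f'$ on their union, hence to at most $\OPT$. We remove the subset with the smallest loss. In the end, $\bo$ and its support $O$ satisfy
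\begin{equation}\label{shrunk}
a_j(O)\le1-2\eps\quad(j\in[d]),\qquad f(\bg)+f'(\bo)\ge\bigl(1-(6d+1)\eps\bigr)\OPT.
\end{equation}

\paragraph{The modified search.}
Define the penalty
\[
\psi(\theta):=\frac{\Gamma}{\eps^3}\max\{0,\theta-1+2\eps\}^2,\qquad\Psi(S):=\sum_{j=1}^d\psi(a_j(S)).
\]
We run Algorithm~\ref{alg} on $f'$, with the tables of Section~\ref{sec:nonmono} if $\beta=2$, and with the following rule in Line~4. If $c(S)\ge\Gamma/\eps$, the run ends. Otherwise we take an exchange and a plan with $c_{\bp}\ge0$ that increase $c(S)-\Psi(S)$ by at least $\tau$, allowing $A=\emptyset$. If there is none, the run ends.

A run still has at most $L$ steps, so~\eqref{global2} and~\eqref{global3} hold for $f'$ with probability at least $1-2^{-n}$. Before each step we have $\Psi(S)\le c(S)<\Gamma/\eps$, and therefore $a_j(S)<1-\eps$. A step adds cost at most $q\delta\le\eps$. Hence the budgets are always respected, whether or not the pair $(\bg,\Gamma)$ is correct.

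\paragraph{Analysis.}
Let $\bar f$ now be defined from $f'$, and put $\bo':=\bo_{O\setminus S}$. We claim that every run ends with
\begin{equation}\label{knaplocal}
\bar f(\bo')\le\rho\,c(S\setminus O)+\eps\,c(S)+(\rho+2)\eps+d\eps\Gamma.
\end{equation}
If $c(S)\ge\Gamma/\eps$, this follows from $\bar f(\bo')\le f'(\bo')\le\Gamma\le\eps\,c(S)$. So assume that no step is available. Put
\[
\xi_j^\pm:=\psi'\bigl(a_j(S)\pm q\delta\bigr),\qquad\alpha^\pm(e):=\sum_j\xi_j^\pm a_j(e).
\]
Then $\xi_j^-\ge0$ and $0\le\xi_j^+-\xi_j^-\le4q\delta\Gamma/\eps^3=\eps\Gamma$. By the mean value theorem, an exchange $(A,B)$ increases $\Psi$ by at most $\alpha^+(A)-\alpha^-(B)$. Define
\[
w(e):=c_{\bo'}(e)-\alpha^+(e)-\tau\quad(e\in O\setminus S),\qquad w(e):=c(e)-\alpha^-(e)+\tau\quad(e\in S\setminus O).
\]
The weights on $S\setminus O$ are nonnegative, since otherwise $(\emptyset,\{e\})$ would be an available step.

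Suppose (L) provided an exchange $(A,B)$ with $w\ge0$ on $A$ and $w(A)>w(B)$. Then $A\ne\emptyset$. By~\eqref{credit}, the plan $\bo_A$ would have nonnegative credits and would increase $c(S)-\Psi(S)$ by at least $w(A)-w(B)+\tau|A|>\tau$, a contradiction. Hence $w(O\setminus S)\le\rho\,w(S\setminus O)$. With~\eqref{credit}, $n\tau=\eps$ and $\rho\ge1$, this gives
\[
\bar f(\bo')\le\rho\,c(S\setminus O)+(\rho+2)\eps+\alpha^+(O\setminus S)-\alpha^-(S\setminus O).
\]
Finally,
\[
\alpha^+(O\setminus S)-\alpha^-(S\setminus O)\le d\eps\Gamma+\sum_j\xi_j^-\bigl(a_j(O)-a_j(S)\bigr)\le d\eps\Gamma,
\]
because $\xi_j^->0$ implies $a_j(S)>1-2\eps\ge a_j(O)$. This proves~\eqref{knaplocal}.

We combine~\eqref{knaplocal} with~\eqref{global3} and~\eqref{global2}, and use $\avg{f'(\bs)}\le\Gamma$ and $1\le\Gamma<2\,\OPT$. The result is
\[
f'(\bo)\le(\rho+\beta)\avg{f'(\bs)}+O(\eps)\,\OPT.
\]
By~\eqref{shrunk} and $f(\bg)\ge0$, the best of the vectors $\bg+\bs$ has value at least $(1/(\rho+\beta)-O(\eps))\OPT$. This proves Theorem~\ref{thm:ext}.\qed

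\section{Conclusions}\label{sec:concl}
Up to an arbitrarily small loss, the ratio $1/2$ for monotone $k$-submodular maximization under one matroid extends to two matroids and to $b$-matchings, even with a fixed number of knapsack constraints. By the lower bounds of~\cite{Chen,ITY}, the best ratio achievable for these problems therefore tends to $1/2$ as $k$ grows, just as it does without constraints.

Three questions remain open here. First, for two matroids and fixed $k$, our results leave a gap between $1/2$ and $k/(2k-1)$. Any ratio above $1/2$ would also improve the result of~\cite{LSV} for ordinary submodular functions. Second, unlike the greedy algorithm, our algorithm is randomized and the exponent of its running time grows with $1/\eps$; we do not know whether either feature can be avoided. Third, the method relies on the freedom to replace planned labels by others, so it does not cover constraints that depend on the labels, such as the individual size constraints of~\cite{OY}.

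\end{document}
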